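# Convergence of the Iterates in Mirror Descent beyond Square-Summable Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which nonincreasing, nonsummable step sizes make the iterates of entropic mirror descent converge to an optimizer on every finite-dimensional Lipschitz convex problem. They are exactly those for which $\sum_k (k\alpha_k^2)^q/k<\infty$ for every $q>1$. This is weaker than square summability and admits $\alpha_k=1/\sqrt{k\log k}$. The result holds for a broad class of separable mirror maps, with arbitrary convex constraints and with optimizers at which the mirror map is singular. Separability cannot be dropped: for an explicit mirror map on $\mathbb R^4$, square summability is necessary. It is also necessary for distributed entropic mirror descent when the agents average arithmetically, while geometric averaging restores the centralized condition.

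## I. Introduction

Mirror descent (MD) [1], [2] replaces the Euclidean distance in the subgradient method by a Bregman divergence adapted to the feasible set. Its classical guarantees concern function values. In Lagrangian methods and in learning in games, one needs the iterates themselves to converge.

For the subgradient method, square-summable but nonsummable steps have long been known to suffice [3]. Doan, Bose, Nguyen and Beck [4] carried this over to centralized and distributed MD. Their argument uses that $x_k\to z$ implies $D(z,x_k)\to0$. This holds for every mirror map considered below, though not in general [5], and irregular mirror maps can destroy convergence [6]. More recent work treats Bregman proximal methods [7] and policy mirror descent, where decomposability of the mirror map also matters [8]. Steps that are not square summable have been studied for distributed subgradient methods [9] and through time averages of the oscillations [10].

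The proof in [4] pays a discretization error of order $\alpha_k^2$ at every step. We ask whether this price is real. Throughout, the steps are **positive, nonincreasing and nonsummable**. Consider the conditions

$$\sum_{k\ge1}\frac{(k\alpha_k^2)^q}{k}<\infty. \tag{$S_q$}$$

Condition $(S_1)$ is square summability, and the conditions weaken as $q$ grows. We obtain the following necessary and sufficient conditions for the iterates to converge on all problems.

| Method | Exact condition |
|---|---|
| Centralized MD with entropic, Tsallis or $p$-th power mirror maps, in all dimensions | $(S_q)$ for all $q>1$ |
| Centralized MD with one nonseparable mirror map on $\mathbb R^4$ | $(S_1)$ |
| Distributed entropic MD with arithmetic averaging, as in [4] | $(S_1)$ |
| Distributed entropic MD with geometric averaging | $(S_q)$ for all $q>1$ |

The main contribution is sufficiency in the first row. We show that the suboptimality of the iterates cancels almost all of the discretization error. The difficulty is that the Hessian of the mirror map may be unbounded and may change arbitrarily fast along the run. We handle this with an inequality for closed curves whose constant depends only on the dimension.

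## II. Centralized Mirror Descent

Let $\mathbb X\subset\mathbb R^d$ be closed and convex, and let $f:\mathbb X\to\mathbb R$ be convex with at least one optimizer. The mirror map $\psi$ is convex and continuous on the closure of an open convex set $\mathbb D$, and this closure contains $\mathbb X$. It is $C^1$ on $\mathbb D$, its gradient diverges at the boundary of $\mathbb D$, and it is strongly convex on $\mathbb X$. Put
$$D(z,x)=\psi(z)-\psi(x)-\langle\nabla\psi(x),z-x\rangle .$$
From $x_0\in\mathbb X\cap\mathbb D$, MD generates the points

$$x_{k+1}=\operatorname*{argmin}_{z\in\mathbb X}\{\alpha_k\langle g_k,z\rangle+D(z,x_k)\},\qquad g_k\in\partial f(x_k), \tag{1}$$

which remain in $\mathbb D$. As in [4], the choice of subgradient is arbitrary.

Call $\psi$ **separable** if $\mathbb D$ is a product of intervals and $\psi(x)=\sum_i\varphi_i(x^i)$, where each $\varphi_i$ is strictly convex and its divergence $D_i$ satisfies, for every $t$ in the closed interval,

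$$D_i(t,s)=O(|s-t|^c)\quad\text{as }s\to t,\ \text{ for some }c>0. \tag{2}$$

Examples are $t\log t$, $-t^p$ with $0<p<1$, and $|t|^p$ with $1<p\le2$. Since $\mathbb X$ need not have interior points, an affine embedding also covers the entropy of the slack variables of any polytope.

**Theorem 1.** *For every $d$ there is $q_d>1$ with the following property. Suppose*

- *$\psi$ is separable,*
- *$f$ is $L$-Lipschitz and $\|g_k\|\le L$, and*
- *the steps satisfy $(S_{q_d})$.*

*Then $x_k$ converges to an optimizer of $f$ over $\mathbb X$.*

**Theorem 2.**

*(a) Suppose $(S_q)$ fails for some $q>1$. Let $\varphi$ be $C^3$ with $\varphi''>0$ on some open interval. Then MD with $\psi=\sum_i\varphi(x^i)$ has a nonconvergent run for a Lipschitz convex function on a cube of some dimension. The same holds for entropic MD on a simplex.*

*(b) There is a semialgebraic $C^1$ mirror map on $\mathbb R^4$ for which MD has a nonconvergent run on a Lipschitz convex problem whenever $\sum_k\alpha_k^2=\infty$.*

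The proof of Theorem 1 rests on the next lemma, proved in Section II-B. For an invertible matrix $T$ with rows $t_i$ and a nonempty $I\subset\{1,\dots,d\}$, let $T[I]$ be the multivector $\bigwedge_{i\in I}t_i$ normalized to unit length.

**Lemma 1.** *There are $\eta_d,C_d>0$ with the following property. Suppose $\|T[I]-T'[I]\|\le\eta\le\eta_d$ for all $I$. Let $\theta(x)=(\theta^1(x^1),\dots,\theta^d(x^d))$, where each $\theta^i$ is smooth on $\mathbb R$ with derivative between two positive constants. Put $\xi=T'^{-1}x$ and $\omega=T^\top\theta(x)$. Then every closed piecewise smooth curve satisfies*

$$\Big|\oint\langle\xi,d\omega\rangle\Big|\le C_d\,\eta\,\operatorname{diam}(\xi)\operatorname{length}(\omega).$$

### A. Proof of Theorem 1

Translate so that $0$ is an optimizer and $f(0)=0$. Constants in $\lesssim$ and $O(\cdot)$ may depend on the problem, on $x_0$ and on the step sequence, but not on any index.

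We cut the run into dyadic blocks. We show that a block has a small net error whenever a much later block looks almost the same after rescaling. The pigeonhole principle then supplies such a partner for most blocks.

• *One step.* Put $\theta_k=\nabla\psi(x_k)$, $p_k=(\theta_k-\theta_{k+1})/\alpha_k$ and $\bar\alpha_k=\frac1k\sum_{l<k}\alpha_l$. The sequence $\bar\alpha_k$ is nonincreasing and dominates $\alpha_k$. Optimality in (1) gives
$$\langle p_k-g_k,z-x_{k+1}\rangle\le0\qquad(z\in\mathbb X).$$
Taking $z=x_k$ yields $\|x_{k+1}-x_k\|\lesssim\alpha_k$ and $D(x_{k+1},x_k)\lesssim\alpha_k^2$.

The linearizations $m_k(x)=f(x_k)+\langle g_k,x-x_k\rangle$ satisfy $m_k\le f$ on $\mathbb X$, and

$$|m_k(x_{k+1})-f(x_k)|\lesssim\bar\alpha_k,\qquad m_l(x_{k+1})-m_k(x_{k+1})\lesssim\bar\alpha_k\|g_l-g_k\|. \tag{3}$$

The second bound follows from $m_l(x_k)\le m_k(x_k)$. Define
$$\ell_k(x)=m_k(x_{k+1})+\langle p_k,x-x_{k+1}\rangle,$$
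so that $\ell_k\le m_k\le f$ on $\mathbb X$. The three-point identity becomes

$$D(z,x_{k+1})-D(z,x_k)=\alpha_k\ell_k(z)+e_k, \tag{4}$$

where
$$e_k:=-\alpha_km_k(x_{k+1})-D(x_{k+1},x_k)\le\alpha_k\big(C_0\bar\alpha_k-f(x_k)\big).$$
Enlarge $C_0$ so that also $|f(x_{k+1})-f(x_k)|\le C_0\bar\alpha_k$.

• *The objective cannot climb far.* We claim that

$$f(x_n)-f(x_s)\lesssim\bar\alpha_s\qquad(1\le s\le n). \tag{5}$$

For Euclidean last-iterate bounds in fixed dimension, see [11].

Put $h=C_0\bar\alpha_s$ and suppose $f(x_n)>f(x_s)+3Mh$. For $r=0,\dots,M$, let $k_r$ be the last index in $[s,n]$ at which $f\le f(x_s)+3rh$. These indices increase strictly, and $f(x_k)>f(x_{k_r})+2h$ for $k_{r+1}\le k\le n$. By (4), $D(x_{k_r},x_k)$ decreases strictly on that range.

If $M$ is large in terms of $d$, applying the Erdős–Szekeres theorem $d$ times gives $r<r'<r''$ along which every coordinate is monotone. Separability then gives $D(x_{k_r},x_{k_{r'}})\le D(x_{k_r},x_{k_{r''}})$, a contradiction. This proves (5).

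• *Blocks.* Let $a_j=\bar\alpha_{2^j}$, $B_j=2^ja_j^2$ and $q=q_d$. By condensation, $(2^{l/2}\alpha_{2^l})_l\in\ell^{2q}$. Also,
$$\sqrt{B_j}\le2^{-j/2}\alpha_0+\sum_{l<j}2^{-(j-l)/2}\,2^{l/2}\alpha_{2^l}.$$
Young's convolution inequality therefore gives $\sum_jB_j^q<\infty$.

Put $n_j=2^{j+1}$. Let $s_j$ be the first $k\in[2^j,n_j)$ with $f(x_k)\le C_0a_j$, or $n_j$ if there is none. *Block $j$* is the index set $[s_j,n_j)$. The discarded indices have $e_k\le0$. For a nonempty block, (5) gives $f(x_k)\lesssim a_j$ on $[s_j,n_j]$. Summing over block $j$, define

$$E_j=\sum e_k\lesssim B_j,\qquad\Gamma_j=-\sum\alpha_k\ell_k(0)\ge0 .$$

Call $j$ *critical* if $E_j>\Gamma_j/2$. In that case $\Gamma_j\lesssim B_j$.

Fix a horizon $J$ and put $R=2+\max_{k\le n_J}D(0,x_k)$. Our aim is the estimate

$$\sum_{j\le J\text{ critical}}E_j\lesssim\log R. \tag{6}$$

By (2) and strong convexity, there is $c\in(0,1]$ such that, for $k\le n_J$,

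$$D_i(0,x_k^i)\lesssim R|x_k^i|^c,\qquad\|x_k\|\lesssim\sqrt R. \tag{7}$$

• *The signature of a critical block.* Let $K_j$ be the convex hull of the unit ball $\mathbb B$ and all points $\pm x_k/a_l$ with $l\le j$ critical and $s_l\le k\le n_l$. John's theorem gives a matrix $T_j$ with
$$K_j\subset T_j\mathbb B\subset\sqrt d\,K_j .$$
In particular $\|T_j^{-1}\|\le1$. For $k$ in block $j$, put
$$w_k=\frac{\alpha_k}{2^ja_j},\qquad \xi_k=\frac{T_j^{-1}x_{k+1}}{a_j}.$$
Then $\sum w_k\le1$ and $\|\xi_k\|\le1$. Moreover,

$$\frac{E_j}{B_j}=-V_j-U_j,\qquad V_j:=\sum\frac{w_km_k(x_{k+1})}{a_j},\qquad U_j:=\sum\frac{D(x_{k+1},x_k)}{B_j}. \tag{8}$$

Consider the seminorm $\nu_j(v)=\sum w_k|\langle p_k,v\rangle|$. Auerbach's lemma, applied modulo its kernel, gives a basis $v_i$ such that $|c_i|\nu_j(v_i)\le\nu_j(\sum_lc_lv_l)$ for all coefficients and all $i$.

By Carathéodory's theorem for cones, there are $d^2+d+3$ indices $k_r$ in the block and weights $\lambda_r\ge0$ that reproduce the $w$-weighted sums of
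$$1,\qquad m_k(x_{k+1}),\qquad\ell_k(0),\qquad p_k\xi_k^\top,\qquad|\langle p_k,v_i\rangle|\quad(i\le d).$$
The choice of basis ensures

$$\sum_r\lambda_r|\langle p_{k_r},v\rangle|\le d\,\nu_j(v)\qquad\text{for all }v. \tag{9}$$

The *signature* of block $j$ consists of the triples $(\lambda_r,\xi_{k_r},g_{k_r})$, the number $U_j$, the matrix $T_j^{-1}$ and all the $T_j[I]$. Signatures lie in a fixed bounded set whose dimension $Q$ depends only on $d$. We take $q_d=1+1/(4Q)$.

Let $j<j'\le J$ be critical. Drop the subscript $j$, and use primes for $j'$. Suppose the two signatures are within distance $\eta\le\min\{1,\eta_d\}$, and that

$$R^2(a'/a)^c\le\eta B'. \tag{10}$$

The next three steps prove

$$E\lesssim\eta B. \tag{11}$$

• *Later gradients on earlier iterates.* Put $\tau=2^{j'}a'$, so that $B'=a'\tau$ and $\sum_{k<n'}\alpha_k\le2\tau$. By (10), $R\le a\tau$. Write $t_i,t_i'$ for the rows of $T,T'$, and $b_i,b_i'$ for their lengths. We show that

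$$\sum_{\text{block }j'}w_k\|T^\top p_k\|\lesssim1,\qquad b_i\,|\theta^i_{n'}-\theta^i_{s'}|\lesssim\tau. \tag{12}$$

Let $x/a_l$ be one of the rescaled iterates that generate $K_j$. Since $f(x)\lesssim a_l$, summing (4) from the index of $x$ gives $D(x,x_k)\lesssim a_l\tau$ for $s'\le k\le n'$. Summing (4) over block $j'$ then gives $\sum w_k\ell_k(x)\ge-Ca_l$. Each $\ell_k(x)$ is at most $f(x)$, so $\sum w_k|\ell_k(x)|\lesssim a_l$. Also,

$$\sum w_k|\ell_k(0)|=\Gamma'/\tau\lesssim a'. \tag{13}$$

Hence $\nu'(x/a_l)\lesssim1$.

For a fixed $z\in\mathbb X$ we have $D(z,x_k)\lesssim\tau$, and the same argument gives $\nu'(z)\lesssim1$. Thus $\nu'\lesssim\|\cdot\|$ on $\mathbb V=\operatorname{span}\mathbb X$.

To extend this to $\mathbb R^d$ we use Stewart's argument [12]. The vector $p_k$ has the same coordinate signs as $x_k-x_{k+1}\in\mathbb V$. Unit vectors with this property cannot converge to some $y\in\mathbb V^\perp$, since the associated vectors of $\mathbb V$ would eventually have positive inner product with $y$. So $\|p_k\|$ is at most a constant times the norm of its projection onto $\mathbb V$. Therefore $\nu'\lesssim1$ on all of $K_j$, which gives the first bound in (12).

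For the second bound, separability gives
$$x^i(\theta^i_{s'}-\theta^i_{n'})=D_i(x^i,x^i_{n'})-D_i(x^i,x^i_{s'})-D_i(0,x^i_{n'})+D_i(0,x^i_{s'})=O(a_l\tau).$$
Also $\|\theta_{n'}-\theta_{s'}\|\le\tau\sum w_k\|p_k\|\lesssim\tau$. These estimates cover all generators of $K_j$, and (12) follows.

• *Comparing the two blocks.* Evaluate the later minorants at the earlier points. We use (3), the bound $|m_{k_r}(x_{k_r+1})|\lesssim a$ and the closeness of the signatures:

$$V\ge\sum_r\lambda_r'\frac{\ell_{k_r'}(x_{k_r+1})}{a}-C\eta=\sum_r\lambda_r'\Big[\frac{\ell_{k_r'}(0)}a+\langle T^\top p_{k_r'},\xi_{k_r}\rangle\Big]-C\eta .$$

By (13) and (10), the terms $\ell_{k_r'}(0)/a$ contribute $O(\eta)$. By (9) and (12), replacing $\xi_{k_r}$ by $\xi_{k_r'}$ costs $O(\eta)$. Hence

$$V\ge Z-C\eta,\qquad Z:=\sum_{\text{block }j'}w_k\langle T^\top p_k,\xi_k\rangle. \tag{14}$$

• *Evaluating $Z$.* Put $\theta=\nabla\psi(x)$, $\xi=T'^{-1}x/a'$ and $\omega=T^\top\theta/\tau$. For $k$ in block $j'$, join $x_k$ to $x_{k+1}$ by the arc on which $\theta$ is affine. This arc stays in the coordinate box spanned by its endpoints. Return from $x_{n'}$ to $x_{s'}$ along a line segment, on which each $\theta^i$ is monotone.

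On the resulting closed curve $\|\xi\|\lesssim1$, and (12) gives $\operatorname{length}(\omega)\lesssim1$. Lemma 1 yields
$$\oint\langle\xi,d\omega\rangle=O(\eta).$$
To meet its smoothness hypothesis, approximate each $\varphi_i'$ uniformly on the compact interval spanned by the $i$-th coordinates of these finitely many iterates. The lengths bounded in (12) and the one-dimensional integrals below pass to the limit.

On the $k$-th arc, $\xi-\xi_k=T^{-1}(x-x_{k+1})/a'+O(\eta)$, because $\|T^{-1}-T'^{-1}\|\le\eta$. Moreover, $\int\langle x-x_{k+1},d\theta\rangle=-D(x_{k+1},x_k)$. So the arcs together contribute
$$-Z-U'+O(\eta).$$

On the return segment, closeness of $T[\{i\}]$ and $T'[\{i\}]$ gives
$$\langle t_i,\xi\rangle=\frac{b_i}{b_i'}\frac{x^i}{a'}+O(\eta b_i).$$
By (12), the segment contributes
$$\frac1{B'}\sum_i\frac{b_i}{b_i'}\big[D_i(0,x^i_{s'})-D_i(0,x^i_{n'})\big]+O(\eta).$$
We have $b_i\lesssim b_i'$ because $K_j\subset K_{j'}$, and $b_i\lesssim\sqrt R/a$ by (7). At both endpoints $|x^i|\le a'b_i'$. Hence (7) and (10) give
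$$\frac{b_i}{b_i'}D_i(0,x^i)\lesssim R\,(a'b_i)^c\lesssim R^2(a'/a)^c\le\eta B'.$$

It follows that $Z=-U'+O(\eta)=-U+O(\eta)$. Together with (8) and (14), this proves (11).

• *Proof of (6).* For a large integer $p$, consider the critical $j\le J$ with $2^{-p-1}<B_j\le2^{-p}$. There are $O(2^{pq})$ of them. Partition their signatures into $O(2^{p/2})$ cells of diameter $\eta=2^{-p/(2Q)}$.

For two such indices, $(a'/a)^2\le2^{1+j-j'}$. So (10) holds once $j'-j\ge C(p+\log R)$. Thus (11) applies to all but the last $O(p+\log R)$ indices of each cell. For the remaining ones we use $E_j\lesssim B_j$. The total for this $p$ is at most a constant times
$$2^{p(q-1-1/(2Q))}+2^{-p/2}(p+\log R).$$
Summing over $p$ proves (6), since only finitely many blocks are left out.

• *Deduction of Theorem 1 from (6).* By (4),
$$D(0,x_{2^{j+1}})-D(0,x_{2^j})\le E_j-\Gamma_j .$$
For noncritical $j$, the right side is at most $-\max\{E_j,0\}$. Any sum of the $e_k$ over part of $[2^j,n_j)$ is at most $CB_j$. Hence (6) gives $R\lesssim\log R$, so $R$ is bounded independently of $J$. The same inequalities then give $\sum_j\max\{E_j,0\}<\infty$.

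For every optimizer $z$ we have $\ell_k(z)\le0$. Since $B_j\to0$, it follows that
$$\sup_{l\ge k}\,[D(z,x_l)-D(z,x_k)]\to0,$$
so $D(z,x_k)$ converges. The iterates are bounded. Nonsummability of the steps, $\bar\alpha_k\to0$ and (4) force $\liminf f(x_k)=0$. Some subsequence therefore tends to an optimizer $x^*$. By (2), the limit of $D(x^*,x_k)$ is zero, and strong convexity gives $x_k\to x^*$. ∎

### B. Proof of Lemma 1

In this subsection, constants depend only on $d$.

• *A length bound.* There are $\lambda,K>0$ such that any finite sequence in $\mathbb R^d$ with

$$\langle\xi_m-\xi_{m-1},\xi_n-\xi_m\rangle\ge-\lambda\|\xi_m-\xi_{m-1}\|\,\|\xi_n-\xi_m\|\qquad(n>m) \tag{15}$$

has length at most $K$ times the distance between its endpoints. We adapt the mean-width argument for self-contracted curves [13], [14], using induction on the number of steps.

Write $\mathcal L(a,b)$ for the length between indices $a$ and $b$. By (15), for $a\le b\le n$,

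$$\|\xi_n-\xi_b\|\le\|\xi_n-\xi_a\|+\lambda\mathcal L(a,b). \tag{16}$$

For $b<n$, induction gives $\mathcal L(a,b)\le K\|\xi_b-\xi_a\|$. Assume $K\ge1$ and $\lambda K\le1/(2d+2)$. Squaring (16) shows that the unit vectors from any $\xi_m$ to later points have pairwise inner products at least $-\lambda K$. By (15), we may add the direction of $\xi_m-\xi_{m-1}$ to this family.

By Carathéodory's theorem, the convex hull of the family has distance at least $2\gamma:=(2d+2)^{-1/2}$ from the origin. So there is a spherical cap of radius $\gamma$ whose elements have inner product at least $\gamma$ with the whole family.

The quantity $\min_{n\ge m}\langle v,\xi_n\rangle$ is nondecreasing in $m$ for every $v$. For $v$ in the cap, it increases by at least $\gamma\|\xi_m-\xi_{m-1}\|$ at step $m$. Averaging over the sphere and using (16), the total length satisfies
$$\mathcal L\le K_0\max_b\|\xi_b-\xi_{\rm last}\|\le K_0\big(\|\xi_0-\xi_{\rm last}\|+\lambda\mathcal L\big),$$
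where $K_0\ge1$ depends only on $d$. Taking $K=2K_0$ and $\lambda=1/((2d+2)K)$ closes the induction.

• *Estimates at one scale.* Regard $\omega$ as a function of $\xi$. It is a diffeomorphism with Jacobian $G=\sum_ih_it_it_i'^\top$, where all $h_i>0$. For $s>0$ we claim that

$$P:=(\mathrm{Id}+G/s)^{-1}=\frac{\sum_I\pi_IP_I}{\sum_I\pi_I},\qquad\pi_I=\det\big(\langle t_i,t_l'\rangle\big)_{i,l\in I}\prod_{i\in I}\frac{h_i}s .$$

Here $P_I$ projects along $\operatorname{span}\{t_i:i\in I\}$ onto $\{t_i':i\in I\}^\perp$, with $P_\emptyset=\mathrm{Id}$ and $\pi_\emptyset=1$. This is a variant of a formula for weighted least squares [15]. To verify it, expand in principal minors and take Schur complements:
$$\det(\mathrm{Id}+G/s+uv^\top)=\sum_I\pi_I\,(1+\langle v,P_Iu\rangle).$$
Then compare with the matrix determinant lemma.

For small $\eta$, the hypothesis makes every $\pi_I$ positive and puts every $P_I$ within $O(\eta)$ of an orthogonal projection. So $P$ is within $O(\eta)$ of a symmetric matrix with spectrum in $[0,1]$.

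By Hadamard's global inverse theorem, Minty's variable [16] $\zeta=\xi+\omega/s$ is a global coordinate, and
$$d\xi=P\,d\zeta,\qquad d\omega=s(\mathrm{Id}-P)\,d\zeta.$$
This has three consequences.

1. A closed curve satisfies $|\oint\langle\xi,d\omega\rangle|\lesssim\eta\operatorname{length}(\xi)\operatorname{length}(\omega)$. Indeed, in the coordinate $\zeta$ the exterior derivative of the integrand has norm $s\|P-P^\top\|\lesssim s\eta$. Choose $s=\operatorname{length}(\omega)/\operatorname{length}(\xi)$ and apply Stokes' theorem on a cone over the curve.

2. Two points with differences $\Delta\xi,\Delta\omega$ are joined by a path of $\xi$-length $O(\|\Delta\xi\|)$ and $\omega$-length $O(\|\Delta\omega\|)$. Take the $\zeta$-segment with $s=\|\Delta\omega\|/\|\Delta\xi\|$. We call this path their *link*.

3. Averaging $P$ along the link gives $\langle\Delta\xi,\Delta\omega\rangle\ge-C\eta\|\Delta\xi\|\|\Delta\omega\|$.

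It remains to replace the $\xi$-length in the first consequence by the diameter.

• *A tree of approximating points.* Let $l$ be the $\omega$-length of the curve, and fix a large integer $M$. At level $m$, divide the curve into $M^m$ arcs of $\omega$-length $l_m=lM^{-m}$, refining the previous level. On each arc $W$, choose a value $\bar\omega_W$ of $\omega$.

We assign to each arc a point $(\xi_W,\omega_W)$ on the graph of $\omega$, not necessarily on the curve, with
$$\|\omega_W-\bar\omega_W\|\le Ml_m .$$
The root receives a point of the curve. Any other arc inherits the point $(\xi^\circ,\omega^\circ)$ of its parent if that point qualifies.

Otherwise, consider the solution of $s(\xi-\xi^\circ)=\bar\omega_W-\omega$. It is continuous in $s$. It tends to the parent's point as $s\to\infty$, and $\omega\to\bar\omega_W$ as $s\to0$. Choose $s$ with $\|\omega-\bar\omega_W\|=Ml_m$, and assign this solution to $W$.

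Along a chain of nested arcs $W_m$, denote the assigned points by $(\xi_m,\omega_m)$. For $n>m$ we have $\|\omega_n-\bar\omega_{W_m}\|\le2l_m$. Hence the direction of a nonzero step $\xi_m-\xi_{m-1}$ is within $O(1/M)$ of the direction of $\omega_n-\omega_m$. The third consequence above now gives (15), provided $M$ is large and $\eta_d$ is small in terms of $d$.

Each chain converges to a point of the curve, so its $\xi$-length is $O(\operatorname{diam}\xi)$. Let $\mu_m$ be the sum of $\|\xi_W-\xi_{\text{parent}(W)}\|$ over the arcs of level $m$. Integrating over the chains gives

$$\sum_ml_m\mu_m\lesssim l\operatorname{diam}(\xi). \tag{17}$$

• *Summing over the scales.* Join the points of level $m$ cyclically by links, and let $I_m$ be the integral around this polygon. Then $I_0=0$. The polygons converge uniformly to the curve and have bounded $\omega$-lengths, so $I_m\to\oint\langle\xi,d\omega\rangle$.

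Let $H_m$ be the sum of the $\xi$-distances between neighbors at level $m$. Then $H_0=0$ and $H_m\le H_{m-1}+2\mu_m$.

The difference $I_m-I_{m-1}$ is a sum of integrals around quadrilaterals of links, each formed by two neighbors and their parents. Each quadrilateral has $\omega$-length $O(l_m)$, and their $\xi$-lengths total $O(H_m+\mu_m)$. Since $l_m$ decreases geometrically, the first consequence and (17) give
$$\sum_m|I_m-I_{m-1}|\lesssim\eta\sum_ml_m(H_m+\mu_m)\lesssim\eta\sum_ml_m\mu_m\lesssim\eta\,l\operatorname{diam}(\xi).\qquad∎$$

### C. Proof of Theorem 2

Suppose first that $\alpha_k\not\to0$. Take $f(x)=|\langle g,x-x_0\rangle|$, with $x_0$ in the relative interior of $\mathbb X$ and $g\neq 0$ small and parallel to $\mathbb X$. Use the subgradient $-(\alpha_{k+1}/\alpha_k)g$ at even $k$, and $g$ at odd $k$. The run alternates between $x_0$ and points bounded away from it. So we may assume $\alpha_k\to0$.

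• *Choice of scales for (a).* Let $N_i$ count the odd $k$ with $\alpha_k\in(2^{-i-1},2^{-i}]$. At most $M_i=C+2\sum_{0\le l\le i}N_l$ steps exceed $2^{-i-1}$, and
$$\sum_kk^{q-1}\alpha_k^{2q}\le C+\sum_i(4^{-i}M_i)^q .$$
By Young's inequality, $(4^{-i}N_i)\notin\ell^q$. Choose a residue class $i=6j+i_0$ on which this remains true, and put $a_j=2^{-i}$ and $b_j=4^{-i}N_i$.

By the converse of Hölder's inequality, there is a nonnegative $\delta\in\ell^{q/(q-1)}$ with $\sum\delta_jb_j=\infty$. After convolving with $2^{-|j|}$, we may assume $1/2\le\delta_{j+1}/\delta_j\le2$. Choose $m$ with $(m+1)/2\ge q/(q-1)$, and scale $\delta$ so that $\sum\delta_j^{(m+1)/2}$ is small.

• *The objective for (a).* Start with $G_0=\{g\in\mathbb R^m_+:\|g\|\le2\}$. Let $\gamma_j$ have maximal norm in $G_j$, and put
$$G_{j+1}=\{g\in G_j:\langle g,\gamma_j\rangle\le\|\gamma_j\|^2-\delta_j\}.$$
While $\|\gamma_j\|\ge1$, this removes part of a cap of a ball, of volume $O(\delta_j^{(m+1)/2})$. The total volume removed is small, so $\|\gamma_j\|\ge1$ for all $j$. Since $[0,\gamma_j]\subset G_j$, we also have $\|\gamma_{j+1}\|\ge\|\gamma_j\|-\delta_j$. Hence

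$$\langle\gamma_j-\gamma_l,\gamma_j\rangle\ge\delta_j\quad(l>j),\qquad\langle\gamma_j-\gamma_l,\gamma_j\rangle\ge-2^{j-l+1}\delta_l\quad(l<j). \tag{18}$$

Put $\beta_j=a_j\delta_j/8$. For numbers $|\sigma_j|\le\beta_j$ to be chosen, define on $\mathbb R\times\mathbb R^m$
$$L_j(u,v)=\langle\gamma_j,v\rangle+\sigma_ju-2\beta_j,\qquad f=\max\Big\{0,\ \sup_jL_j,\ \sup_j\langle-\gamma_j,v\rangle\Big\}.$$
Let $|u|\le1$. At $v=0$, every $(0,-\lambda\gamma_j)$ with $\lambda\in[0,1]$ is a subgradient.

At $v=\kappa\gamma_j$ with $0.4a_j\le\kappa\le a_j$, (18) gives $L_j-L_l\ge\beta_j/5$ for $l>j$. For $l<j$ it gives
$$L_j-L_l\ge(1-19\cdot32^{l-j})\beta_l\ge\beta_j .$$
Also $L_j\ge\beta_j/5$, while the remaining pieces are nonpositive. Since $\beta_j/a_j^2\to\infty$, for large $j$ we have $\nabla f=(\sigma_j,\gamma_j)$ at all points $v=\kappa\gamma_j+O(a_j^2)$.

• *The run for (a).* Normalize so that $\varphi$ is $C^3$ near $0$, with $\varphi'(0)=0$ and $\varphi''(0)=1$. Take $\mathbb X=[-r,r]^{m+1}$ with $r$ small, and start at $0$.

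At an even $k$ with $\alpha_{k+1}\in(a_j/2,a_j]$ and $j$ large, use the subgradient $(0,-(\alpha_{k+1}/\alpha_k)\gamma_j)$. This leads to $v=\alpha_{k+1}\gamma_j+O(a_j^2)$. The next step returns to $v=0$ and changes $\varphi'(u)$ by $-\alpha_{k+1}\sigma_j$. At every other even $k$, use the zero subgradient twice.

By choosing $\sigma_j$, scale $j$ can move $\varphi'(u)$ in either direction by any amount up to $\delta_jb_j/16$. These amounts have infinite sum, so $u$ can be made to travel between $-r/2$ and $r/2$ forever.

On the simplex in $\mathbb R^{m+3}$, start at the uniform vector and put $u=x^1-x^2$. Let $v$ be $\sqrt{m+3}$ times the projection of the remaining coordinates onto their zero-sum subspace, identified with $\mathbb R^m$. While $|\log(x^1/x^2)|$ is small, the same pairs of steps visit $v=\kappa\gamma_j+O(a_j^2)$ with $\kappa\in[0.8\alpha_{k+1},\alpha_{k+1}]$. They return to $v=0$ and change $\log(x^1/x^2)$ by $-2\alpha_{k+1}\sigma_j$. The same conclusion follows.

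• *The problem for (b).* Let $\psi(u,h,y,z)=\frac12(u^2+h^2)+\chi(y,z)$, where $\chi$ is the conjugate of
$$\chi^*(s,t)=\tfrac12s^2+\tfrac14t^4+\tfrac12(s+t^2)_+^2 .$$
The function $\chi^*$ is strictly convex and superlinear, with locally Lipschitz gradient. So $\chi$ is $C^1$ on $\mathbb R^2$ and strongly convex on bounded sets. The primal and dual variables are related by
$$y=s+(s+t^2)_+,\qquad z=t^3+2t(s+t^2)_+ .$$
On $\mathbb X=[1,\infty)\times[-1,1]^3$, take
$$f=\max\{z,\ z-h,\ h-3z\}+|y|^{3/2}u^{-1/2}.$$
This function is convex, Lipschitz and nonnegative, and it vanishes when $h=y=z=0$. Scaling $f$ amounts to scaling the steps, so we may assume $\alpha_0$ is small. As long as the unconstrained updates stay in $\mathbb X$,

$$u_{k+1}-u_k=\tfrac12\alpha_k|y_k|^{3/2}u_k^{-3/2},\qquad s_{k+1}-s_k=-\tfrac32\alpha_k\operatorname{sgn}(y_k)|y_k|^{1/2}u_k^{-1/2}. \tag{19}$$

• *The run for (b).* From $h=0$ and $z>0$, two moves are available.

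- A *down move* uses the $(h,z)$-subgradient $(0,1)$ and lowers $t$ by $\alpha_k$.
- An *up move* uses $(-\alpha_{k+1}/\alpha_k,1)$ and then $(1,-3)$. It returns to $h=0$ and raises $t$ by $3\alpha_{k+1}-\alpha_k$. It is valid if $4z\le\alpha_{k+1}$ at the intermediate point.

Start at $(u,h,s,t)=(1,0,0,1/10)$. For dyadic $a$, call the indices with $\alpha_k\in(a/2,a]$ a *stage*, and put $\rho=a^{1/3}/10$. Within a stage, move down until $t\le\rho$, then up until $t\ge2\rho$, and repeat. Spend a single leftover index on a down move.

By induction, each stage starts with $t>\rho$ and keeps $3a\le\rho-2a\le t\le1/10$. Note that $y$ has the sign of $s+t^2/2$, and that $|s+t^2/2|\le|y|$.

If $y<0$, then $s<-t^2/2$ and $|y|\le|s|$, so (19) leaves $s$ negative. If $y>0$, then $s>-t^2/2$ and $s$ decreases by at most $3at/2$. Hence $-1/2\le s\le0$ and $0<z\le3t^3$ throughout. All moves are therefore valid, and the run stays in $\mathbb X$.

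Consider a complete descent from $2\rho$ to $\rho$. Its steps sum to $\rho+O(a)$. We claim that

$$\sum_{\text{descent}}\alpha_k|y_k|^{3/2}\gtrsim\rho^4. \tag{20}$$

This is clear if $|y|\ge\rho^2/10$ throughout the part with $t\ge1.8\rho$, or throughout the part with $t\le1.2\rho$. Otherwise $s$ is within $\rho^2/10$ of $-t^2/2$ somewhere in each part, so it changes by at least $0.7\rho^2$. Then (19) gives $\sum\alpha_k|y_k|^{1/2}\gtrsim\rho^2$, and Hölder's inequality gives (20).

An ascent followed by a descent has $\sum\alpha_k^2\lesssim a\rho\lesssim\rho^4$. The steps of a stage outside such complete cycles have $\sum\alpha_k^2\lesssim a$, which is summable over the stages. So $\sum\alpha_k^2=\infty$ and (20) imply $\sum\alpha_k|y_k|^{3/2}=\infty$. By (19), $u_k\to\infty$. ∎

## III. Distributed Mirror Descent

Now $N$ agents minimize $\sum_if^i$ over the probability simplex, starting from positive vectors. Superscripts denote agents, and vector operations act coordinatewise. Agent $i$ forms an average $v_k^i$ of its neighbors' iterates and takes the entropic step
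$$x^i_{k+1}\propto v^i_k\exp(-\alpha_kg^i_k),\qquad g^i_k\in\partial f^i(v^i_k).$$
The method of [4] uses the *arithmetic* average $v_k^i=\sum_jA_{ij}x_k^j$. The *geometric* average $v_k^i\propto\prod_j(x_k^j)^{A_{ij}}$ is the mirror averaging of [17].

**Theorem 3.** *Consider all dimensions and all networks such that*

- *each $f^i$ is convex and $L$-Lipschitz, with $\|g_k^i\|\le L$, and*
- *$A$ is doubly stochastic, irreducible and aperiodic.*

*With arithmetic averaging, the agents always converge to a common optimizer if and only if $(S_1)$ holds. With geometric averaging, they always do so if and only if $(S_q)$ holds for every $q>1$.*

### A. Proof of Theorem 3

• *Arithmetic averaging.* Sufficiency of $(S_1)$ is [4, Theorem 2] for the entropy. For necessity, take two agents, $A_{ij}=1/2$, and
$$f^1(x)=f^2(x)=|x(1)-x(2)|+|x(3)-x(4)|$$
on the simplex in $\mathbb R^4$. Suppose the common average is $\frac12(\pi,\pi,1-\pi,1-\pi)$.

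If the agents use the opposite subgradients $\pm(1,-1,0,0)$, the next average has the same form, with $\pi/(1-\pi)$ multiplied by $\cosh\alpha_k$. With $\pm(0,0,1,-1)$, this ratio is divided by $\cosh\alpha_k$. When $(S_1)$ fails, $\sum\log\cosh\alpha_k=\infty$. So $\pi$ can be driven below $1/3$ and above $2/3$ infinitely often.

• *Geometric averaging.* Necessity is Theorem 2(a) with $N=1$. For sufficiency, write $x_k^i\propto\exp\vartheta_k^i$, where
$$\vartheta^i_{k+1}=\sum_jA_{ij}\vartheta^j_k-\alpha_kg^i_k .$$
Let $\bar\vartheta_k$ be the mean over the agents, and put $x_k\propto\exp\bar\vartheta_k$. Then $x_k$ follows the update in (1) with $g_k=\frac1N\sum_ig_k^i$.

The powers of $A$ converge geometrically. So for some $\sigma<1$,
$$\|\vartheta_k^i-\bar\vartheta_k\|\lesssim\sigma^k+\sum_{l<k}\sigma^{k-1-l}\alpha_l\lesssim\bar\alpha_k,$$
by Chebyshev's sum inequality. Hence $x_k^i$ and $v_k^i$ lie within $O(\bar\alpha_k)$ of $x_k$. Put $f=\frac1N\sum_if^i$ and
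$$m_k(x)=\frac1N\sum_i\big[f^i(v_k^i)+\langle g_k^i,x-v_k^i\rangle\big].$$
This is an affine minorant of $f$ with gradient $g_k$, and it satisfies the first bound in (3). The subgradient inequality between $v_l^i$ and $v_k^i$ gives
$$m_l(x_{k+1})-m_k(x_{k+1})\le\frac1N\sum_i\langle g_l^i-g_k^i,x_{k+1}-v_k^i\rangle\lesssim\bar\alpha_k\max_i\|g_l^i-g_k^i\| .$$

These are the only properties of $m_k$ used in Section II-A. That proof therefore applies once the signature records $(g_k^1,\dots,g_k^N)$ in place of $g_k$, with an exponent $q>1$ that depends on $d$ and $N$. So $x_k$ converges to an optimizer, and every $x_k^i$ has the same limit. ∎

## IV. Conclusion

Whether square summability is needed for convergence of the iterates depends on the mirror map and on how the agents average. For separable mirror maps, it can be relaxed exactly to $(S_q)$ for all $q>1$. It cannot be relaxed for general mirror maps, or for entropic MD with arithmetic averaging. Our counterexamples use the freedom to choose among subgradients, and we have not optimized the exponent $q_d$. The best exponent for the entropy in a given dimension, and the case of nonmonotone steps, are not settled here.
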